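# Confidence of Instance-Based Predictions by Counting Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Credible instance-based learning predicts a set of labels from a step function fitted to the similarities among $n$ stored cases. Hüllermeier's main theorem on this method says that, for iid data, fixed similarity measures and $m$ fixed bins, the set misses the true label with probability at most $2m/(n+1)$. We prove this bound, for all exchangeable data, by marking one pair of cases per bin and applying one union bound. The proof uses no lemma and never refits the step function. Under the same assumptions, marking more pairs gives the bound $2m/(n+1)+np$ when a fraction $p$ of each bin is discarded as outliers. An example shows that the constant $2m$ cannot be reduced.

## 1 INTRODUCTION

Instance-based learning (IBL) answers a query by comparing it with stored examples, trusting that the labels of similar instances will be similar. By itself, this principle does not say how often an answer is wrong. Hüllermeier [8], continuing [6, 7], made it quantitative. His method sorts the pairs of stored cases into $m$ bins according to the similarity of their instances, records the smallest label similarity in each bin, and predicts all labels compatible with these records. If the bins and similarity measures are fixed, and the $n$ stored cases and the query are iid, the probability of error is at most $2m/(n+1)$.

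This is Theorem 1 of [8], where it is stated without proof. As we recall it, Hüllermeier's own proof (see the later account [9]) counts the "extremal" cases, those whose removal changes the fitted function. We could not check this recollection against the text. Such leave-one-out reasoning is standard in stable sample compression [5] and scenario optimization, and Calafiore [1, Lemma 3], [2, Section 2.4] gives recent general formulations. It requires comparing the hypotheses fitted to different samples.

The proof given here avoids that comparison by counting *pairs* instead of cases. It reads the bound as

$$\frac{2m}{n+1}\;=\;n\cdot\frac{m}{\binom{n+1}{2}},$$

the number of pairs containing the query times a bound on the chance that a given pair is the worst of its bin.

The ingredients are known. Symmetry with random tie-breaking is basic to conformal prediction [12], and has been applied there to data indexed by pairs [10]. The nearest relative of our argument is the backwards analysis [11] of closest-pair algorithms [4], where the last point inserted is unlikely to belong to the closest pair. Our contribution is to shorten the route from these ideas to the theorem.

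Section 2 fixes notation, and Section 3 contains the proof. Section 4 adapts it to profiles that tolerate outliers. Section 5 shows that the constant is optimal.

## 2 PRELIMINARIES

The setting is that of [8]. An instance space $\mathcal X$ and a label set $\mathcal L$ carry similarity measures $\sigma_{\mathcal X}$ and $\sigma_{\mathcal L}$. These are symmetric, take values in $[0,1]$, and equal $1$ on the diagonal. The memory $\mathcal D$ holds $n\ge1$ cases $\langle x_i,\lambda_i\rangle$, $1\le i\le n$. The query is $x_0$, and its unknown label is $\lambda_0$.

Numbers $0=\alpha_0<\dots<\alpha_m=1$ divide the unit interval into $A_k=[\alpha_{k-1},\alpha_k)$ for $k<m$ and $A_m=[\alpha_{m-1},1]$. The partition and both measures are fixed before the data is drawn. As usual, all similarities are assumed to be measurable.

A *pair* is a two-element subset $\{i,j\}$ of $\{0,\dots,n\}$. It lies in *bin* $k$ if $\sigma_{\mathcal X}(x_i,x_j)\in A_k$, and its *value* is $\sigma_{\mathcal L}(\lambda_i,\lambda_j)$. The $n$ pairs containing $0$ are *query pairs*, and the others are *memory pairs*.

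The $n+1$ cases are *exchangeable* if permuting them does not change their joint distribution. This includes the situation of [8], where the instances are iid and the label is a function of the instance. It also includes iid cases with noisy labels.

## 3 CONFIDENCE OF CREDIBLE LABEL SETS

### 3.1 The Prediction

The *empirical similarity profile* $h_{\mathcal D}$ is the step function that equals $\beta_k$ on $A_k$, where $\beta_k$ is the least value of a memory pair in bin $k$, or $1$ if there is no such pair. (Also comparing each case with itself would change nothing, since this gives the value $1$.) The predicted *credible label set* is

$$C^{est}(x_0)=_{\rm def}\bigcap_{i=1}^n\big\{\lambda\in\mathcal L \;\big|\; \sigma_{\mathcal L}(\lambda_i,\lambda)\ge h_{\mathcal D}(\sigma_{\mathcal X}(x_i,x_0))\big\}.\tag{1}$$

Thus $\lambda_0\notin C^{est}(x_0)$ means that some bin $k$ contains a query pair of value less than $\beta_k$.

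### 3.2 The Error Bound

**Theorem 1** *If the cases $\langle x_i,\lambda_i\rangle$, $0\le i\le n$, are exchangeable, and in particular if they are iid, then*

$$\mathsf{Pr}\big(\lambda_0\notin C^{est}(x_0)\big)\le\frac{2m}{n+1}.$$

**Proof.** In each nonempty bin, mark one pair of least value, breaking ties uniformly at random. Query pairs and memory pairs are both eligible.

If the prediction fails, some query pair has a smaller value than every memory pair in its bin. The marked pair of that bin is then one of the $n$ query pairs.

The cases are exchangeable and the marking rule treats all indices alike, so each of the $\binom{n+1}{2}$ pairs is marked with the same probability $q$. There are at most $m$ marks, so $\binom{n+1}{2}\,q\le m$. By the union bound,

$$\mathsf{Pr}\big(\lambda_0\notin C^{est}(x_0)\big)\;\le\; nq\;\le\;\frac{nm}{\binom{n+1}{2}}\;=\;\frac{2m}{n+1}.\qquad\square$$

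### 3.3 Comparison with the Leave-One-Out Argument

To prove Theorem 1 by leaving one case out, one fits a profile to all $n+1$ cases and compares it with the profiles obtained by deleting a case. The argument then has four steps:

1. Identify at most $2m$ cases that determine the enlarged profile.
2. Show that deleting any other case preserves that profile (stability).
3. Show that the prediction is correct whenever deleting the query preserves the profile (consistency).
4. Use symmetry to bound the chance that the query is among the identified cases.

Citing [1, Lemma 3] does not remove the first three steps, since they serve to verify its hypotheses.

Our marking corresponds to step 1, and our count to step 4. Steps 2 and 3, along with the enlarged and reduced profiles, are replaced by the remark that a pair cannot be minimal if another one is smaller. The only property of the profile that we use is that $\beta_k$ does not exceed the value of any memory pair in bin $k$. Empty bins, repeated instances, marked pairs that share a case, and memories with fewer than $2m$ cases need no separate treatment.

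## 4 PROFILES THAT TOLERATE OUTLIERS

One unusual pair can make $\beta_k$ small and the prediction imprecise. Section 4 of [8] therefore replaces the minimum by an empirical quantile, and estimates the resulting confidence under a simplifying independence assumption. Counting pairs gives a bound without that assumption.

We use the following convention for the quantile. Fix $0\le p<1$, and let $s_k$ be the number of memory pairs in bin $k$. Let $\beta_k^p$ be the $(\lfloor ps_k\rfloor+1)$-th smallest of their values, counted with multiplicity, or $1$ if $s_k=0$. At most $\lfloor ps_k\rfloor$ of these values are less than $\beta_k^p$. Define $C^p(x_0)$ as in (1), with $\beta_k^p$ in place of $\beta_k$.

**Theorem 2** *If the $n+1$ cases are exchangeable and $p\in[0,1)$ is fixed, then*

$$\mathsf{Pr}\big(\lambda_0\notin C^{p}(x_0)\big)\le\frac{2m}{n+1}+np.$$

**Proof.** Let $N_k$ be the total number of pairs in bin $k$. Sort each nonempty bin by increasing value, with ties in uniformly random order, and mark its first $\lfloor pN_k\rfloor+1$ pairs. This makes at most $m+p\binom{n+1}{2}$ marks. By symmetry, each pair is marked with probability at most $m/\binom{n+1}{2}+p$.

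If the prediction fails, then in some bin $k$ the first query pair has value less than $\beta_k^p$. Its predecessors are memory pairs of value less than $\beta_k^p$, so there are at most $\lfloor ps_k\rfloor\le\lfloor pN_k\rfloor$ of them. This query pair is therefore marked. The union bound over the $n$ query pairs gives the claim. $\square$

Theorem 2 is informative only for $p<1/n$. In particular, it does not explain the confidence observed in [8] for $p=0.02$ and several hundred cases. Similar trade-offs between discarded constraints and confidence are known in scenario optimization [3, 1], where observations are discarded rather than pairs.

Both theorems remain valid if the intersection in (1) is restricted to the nearest neighbors of the query, as [8] recommends for practical use. With the profile unchanged, this can only enlarge the predicted set.

## 5 AN ARTIFICIAL EXAMPLE

The union bound in Theorem 1 might appear wasteful. In the worst case, however, it loses almost nothing.

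**Proposition 3** *For every partition into $m$ intervals as in Section 2, there are similarity measures and an iid source of cases such that, for all $n\ge1$,*

$$\mathsf{Pr}\big(\lambda_0\notin C^{est}(x_0)\big)=\frac{2m}{n+1}\,\mathsf{Pr}(B\ge2),$$

*where $B$ is binomial with $n+1$ trials and success probability $1/m$.*

**Proof.** Draw instances uniformly from $\mathcal X=\mathcal L=\{1,\dots,m\}\times[0,1]$, and let each instance be its own label. We say that $(k,u)$ has *group* $k$ and *position* $u$. For distinct points $(k,u)$ and $(k,v)$ of one group, put $\sigma_{\mathcal X}=\alpha_{k-1}$ and $\sigma_{\mathcal L}=1-|u-v|$. For points of different groups, put $\sigma_{\mathcal X}=0$ and $\sigma_{\mathcal L}=1$. Pairs of this second kind can neither lower a bound $\beta_k$ nor violate it. Almost surely, all positions are distinct.

Let the query be $(k,u)$. If no stored case has group $k$, the prediction is correct. Otherwise, let $a\le b$ be the least and greatest stored positions in that group. Then $\beta_k=1-(b-a)$, also when $a=b$. The prediction fails exactly when $\max(|u-a|,|u-b|)>b-a$, that is, when $u\notin[a,b]$.

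So failure means that the query is leftmost or rightmost in a group containing at least two of the $n+1$ cases. The expected number of cases with this property is $2m\,\mathsf{Pr}(B\ge2)$, and all $n+1$ cases are equally likely to have it. $\square$

For $m=1$, the example attains the bound of Theorem 1 for every $n\ge1$. For each fixed $m$, the ratio of its error probability to the bound tends to $1$ as $n\to\infty$.

## 6 CONCLUDING REMARKS

We have derived the confidence guarantee of credible IBL from two observations: an error forces a query pair to be the worst of its bin, and query pairs make up a fraction $2/(n+1)$ of all pairs. The argument uses no metric structure and does not distinguish classification from regression.

As in [8], the probability is taken jointly over the memory and the query, so the bound is not conditional on a particular memory. The bins and similarity measures are also fixed in advance. Tuning them on the memory can destroy the symmetry between query pairs and memory pairs, and is not covered by our theorems.
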